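# ON THE ITERATED VALUES OF A STOCHASTIC SEQUENCE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A player is offered rewards $x_1,x_2,\ldots$ in turn, with $E(x_n^-)<\infty$, and must sooner or later accept one. Let $\gamma_n$ be the value of his position at time $n$ in the sense of Chow and Robbins [1]. Suppose that a buyer stands ready to take over the position at any time $n$ for the price $\gamma_n$. The player then faces a second stopping problem, with rewards $\gamma_n$. If the buyer has the same privilege there is a third problem, and so on. Can the right to sell a position for exactly its value add to that value, and if so, when does the process end?

By [1], it adds nothing if $E(x_t)$ exists for every stopping rule $t$. We drop this hypothesis. The process always ends at a countable ordinal, in the minimal semiregular supermartingale above the rewards (theorem 1). The final value, when finite, is the value of the original problem under an iterated form of expectation (theorem 2).

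Our main result is a dichotomy. If the $x_n$ are independent and nothing else is observed, resale is worthless (theorem 6). If only the pairs $(x_{2n-1},x_{2n})$ are independent, the value can increase for any countable ordinal number of steps (theorem 4). For such sequences the final value is not a Borel function of the rewards, so the triple limit theorem of [1] has no analogue for it (theorem 5).

## 2. Definition of the iterated values

Fix a probability space $(\Omega,\mathcal F,P)$ and σ-fields $\mathcal F_1\subset\mathcal F_2\subset\cdots\subset\mathcal F$. Relations between random variables hold almost surely. A *stochastic sequence* $x=\{x_n\}$ has $x_n$ measurable $(\mathcal F_n)$, with values in $(-\infty,\infty]$ and $E(x_n^-)<\infty$. A *stopping variable* (s.v.) is an almost surely finite stopping time. An expectation *exists* if its positive and negative parts are not both infinite.

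Let $C_n(x)$ be the class of s.v.'s $t\ge n$ with $E(x_t^-)<\infty$, and put

$$(\Gamma x)_n=\operatorname*{ess\,sup}_{t\in C_n(x)}E(x_t\mid\mathcal F_n),\qquad v_n=\sup_{t\in C_n(x)}E(x_t).\tag{1}$$

Write $\gamma=\Gamma x$ and $v=v_1$. Clearly $\Gamma x\ge x$. If $x\le y$, then $C_n(x)\subset C_n(y)$, so $\Gamma x\le\Gamma y$. For countable ordinals $\alpha$ and countable limit ordinals $\lambda$, define

$$\gamma^{(0)}=x,\qquad\gamma^{(\alpha+1)}=\Gamma\gamma^{(\alpha)},\qquad\gamma^{(\lambda)}=\sup_{\alpha<\lambda}\gamma^{(\alpha)},\qquad v^{(\alpha)}=E(\gamma_1^{(\alpha)}).\tag{2}$$

A *supermartingale* is a stochastic sequence $y$ with $E(y_{n+1}\mid\mathcal F_n)\le y_n$. As in [1], it is *semiregular* if, for every s.v. $t$ such that $E(y_t)$ exists,

$$t\ge n\ \Rightarrow\ E(y_t\mid\mathcal F_n)\le y_n\qquad(n\ge1).\tag{3}$$

Let $D$ be the class of supermartingales $y\ge x$. For real valued $x_n$, the following are proved in [1] (theorems 1, 5, 9 and their corollaries).

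(I) $E(\gamma_n)=v_n$.

(II) Suppose that $E(x_t)$ exists for every s.v. $t$ (condition $A^*$). Then $\gamma$ is the minimal semiregular element of $D$.

(III) $\gamma_n=\lim_{b\to\infty}\lim_{a\to-\infty}\lim_{N\to\infty}\gamma_n^N(a,b)$, where $\gamma_n^N(a,b)$ is found by backward induction from time $N$ with the rewards truncated to $[a,b]$.

(IV) If the $x_n$ are independent and $\mathcal F_n$ is the σ-field $\mathcal B(x_1,\ldots,x_n)$ they generate, then $\gamma_n=\max(x_n,v_{n+1})$.

**Example.** Observe the tosses of a fair coin, and let $T$ be the time of the first head. Put $x_n=2^n$ if $n=T+1$ and toss $n$ is a head, and $x_n=-2^n$ otherwise. Let $y_n=0$ on $[T=n]$ and $y_n=x_n$ elsewhere. Then $y\in D$, and the rules $t=n$ and $t=n+1$ show that $\gamma\ge y$.

Conversely, let $t\in C_n(x)$. We cannot have $t\ge T$, for then $x_t^-\ge2^T$ whenever toss $T+1$ is a tail, and $E(x_t^-)=\infty$. So $t=N$ on the atom $[T>N]$ for some $N\ge n$. It follows that $x_t\le y_{\min(t,N+1)}$, whence $E(x_t\mid\mathcal F_n)\le y_n$. Thus $\gamma=y$ and $v=-1$, while $v^{(2)}\ge E(\gamma_T)=0$.

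## 3. Two lemmas

**Lemma 1.** *A stochastic sequence $y$ is a semiregular supermartingale if and only if $\Gamma y=y$.*

**Proof.** Necessity is clear. Suppose that $\Gamma y=y$. Taking $t=n+1$ shows that $y$ is a supermartingale. Let $E(y_t)$ exist, and put $A=[t\ge n,\ E(y_t\mid\mathcal F_n)>y_n]$. Either $E(y_t^-)<\infty$, or else $E(y_t^+)<\infty$ and $\int_Ay_t\ge\int_Ay_n>-\infty$. In both cases $\int_Ay_t^-<\infty$. The s.v. equal to $t$ on $A$ and to $n$ elsewhere therefore belongs to $C_n(y)$, which forces $P(A)=0$. ∎

**Lemma 2.** *If $y$ is a supermartingale, $t\in C_m(y)$, and $\liminf_n\int_{[t>n]}y_n^-=0$, then $E(y_t\mid\mathcal F_m)\le y_m$.*

**Proof.** For $A\in\mathcal F_m$ and $n\ge m$,

$$\int_Ay_m\ge\int_Ay_{\min(t,n)}\ge\int_{A[t\le n]}y_t-\int_{[t>n]}y_n^-.\tag{4}$$

Let $n\to\infty$ along a suitable subsequence. ∎

## 4. The minimal semiregular supermartingale

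**Theorem 1.** *For every stochastic sequence $x$ there is a least countable ordinal $\rho$ such that $\gamma^{(\rho+1)}=\gamma^{(\rho)}$. The sequence $\bar\gamma=\gamma^{(\rho)}$ is the minimal semiregular element of $D$.*

**Proof.** The function $f(\alpha)=\sum_n2^{-n}E(\arctan\gamma_n^{(\alpha)})$ is nondecreasing, and $f(\alpha+1)>f(\alpha)$ unless $\gamma^{(\alpha+1)}=\gamma^{(\alpha)}$. Only countably many of the disjoint intervals $(f(\alpha),f(\alpha+1))$ are nonempty, so $\rho$ exists. By lemma 1, $\bar\gamma$ is semiregular. If $y\in D$ is semiregular, then $\Gamma y=y$, and induction gives $\gamma^{(\alpha)}\le y$ for all $\alpha$. ∎

We call $\rho$ the *rank* of $x$ and write $\bar v=E(\bar\gamma_1)$. Statement (II) says that $A^*$ implies $\rho\le1$.

## 5. Iterated expectations

In the example, $x_{T+1}$ has no expectation, but averaging first over the last toss and then over $T$ gives $0$. We show that repeated averaging of this kind accounts for the whole of $\bar v-v$ when $\bar v<\infty$. In this section the $x_n$ are real valued, and martingales have integrable terms.

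A *partition* for a s.v. $\tau$ is a division of $\Omega$ into countably many events $A_i\in\mathcal F_{k_i}$ with $\tau=k_i$ on $A_i$. Let $M$ be the smallest class of martingales which contains the uniformly integrable ones and is closed under the following rule.

> Let $\mu$ be a martingale and $\tau$ a s.v. such that $\{\mu_{\min(\tau,n)}\}$ is uniformly integrable. If there are a partition for $\tau$ and martingales $\mu^i\in M$ with $\mu_n=\mu^i_n$ on $A_i$ for all $n\ge k_i$, then $\mu\in M$.

Call $(t,\mu)$ an *$n$-pair* if $t\ge n$ is a s.v., $\mu\in M$, and $\mu_k=x_t$ on $[t\le k]$ for every $k$. If $(t,\mu)$ is a 1-pair, we say that $x_t$ has the *iterated expectation* $\bar E(x_t)=E(\mu_1)$.

**Lemma 3.** *If $y$ is a semiregular supermartingale and $\mu\in M$, then $y-\mu$ is a semiregular supermartingale.*

**Proof.** We use lemma 1. For uniformly integrable $\mu$ the assertion follows from optional sampling. It remains to pass from the $\mu^i$ to $\mu$ in the rule above.

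Let $z=y-\mu$, $t\in C_n(z)$, and $t'=\min(t,\max(\tau,n))$. For fixed $i$ put $k=\max(k_i,n)$ and $B=A_i[t>k]\in\mathcal F_k$. The s.v. equal to $t$ on $B$ and to $k$ elsewhere lies in $C_k(y-\mu^i)$. Hence $E(z_t\mid\mathcal F_k)\le z_k=z_{t'}$ on $B$. Outside the union of these disjoint sets $B$ we have $t'=t$. Therefore

$$E(z_{t'}^-)\le E(z_t^-)<\infty,\qquad E(z_t\mid\mathcal F_n)\le E(z_{t'}\mid\mathcal F_n).\tag{5}$$

The martingale $\mu$ stopped at $\max(\tau,n)$ is uniformly integrable, so $\mu_{t'}$ is integrable and $E(\mu_{t'}\mid\mathcal F_n)=\mu_n$. Thus $t'\in C_n(y)$, and the last member of (5) is at most $y_n-\mu_n$. ∎

**Theorem 2.** (a) *$\bar E(x_t)$ does not depend on the choice of $\mu$, and equals $E(x_t)$ when both exist.*

(b) *$\bar E(x_t)\le\bar v$ whenever $\bar E(x_t)$ exists.*

(c) *If $\bar v<\infty$, then $\bar v$ is the supremum of these iterated expectations.*

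**Proof.** (a) Since $M=-M$, lemma 3 with $y=0$ shows that $\mu$ and $-\mu$ are semiregular for every $\mu\in M$. This gives the second assertion. If $(t,\mu)$ and $(t,\mu')$ are 1-pairs, then by lemma 3 again $\pm(\mu-\mu')$ are semiregular. They vanish at $t$, so $\mu_1=\mu_1'$.

(b) For a 1-pair $(t,\mu)$, the sequence $\bar\gamma-\mu$ is semiregular and is nonnegative at $t$. Hence $\mu_j\le\bar\gamma_j$ on $[t\ge j]$. This proves (b), and shows also that

$$\mu_j\le\max(\bar\gamma_1,\ldots,\bar\gamma_j)\quad\text{on }\Omega.\tag{6}$$

(c) All the $x_n$ and $\bar\gamma_n$ are now integrable. Let $g_n$ be the essential supremum of $\mu_n$ over all $n$-pairs, so that $x\le g\le\bar\gamma$. Take $\tau\in C_n(g)$ and $\epsilon>0$. Since $E(\bar\gamma_\tau)\le\bar v$, the variable $g_\tau$ is integrable.

An essential supremum is the supremum of a countable subfamily. So there are a partition for $\tau$ and $k_i$-pairs $(t_i,\mu^i)$ with $\mu^i_{k_i}>g_{k_i}-\epsilon$ on $A_i$. Put $t=t_i$ and $Y=\mu^i_{k_i}$ on $A_i$. Then $t$ is a s.v. and $g_\tau-\epsilon\le Y\le g_\tau$. Define

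$$\mu_j=E(Y\mid\mathcal F_j)\ \text{ on }[\tau>j],\qquad\mu_j=\mu_j^i\ \text{ on }A_i\text{ if }k_i\le j.\tag{7}$$

For $k_i\le j$ we have $\int_{A_i}\mu_j=\int_{A_i}Y$. Together with (6) for the $\mu^i$, this shows that $\mu_j$ is integrable. So $\mu$ is a martingale, and $\mu_{\min(\tau,j)}=E(Y\mid\mathcal F_j)$. Thus $(t,\mu)$ is an $n$-pair, and

$$g_n\ge\mu_n\ge E(g_\tau\mid\mathcal F_n)-\epsilon.\tag{8}$$

It follows that $\Gamma g=g$, and then $g=\bar\gamma$ by theorem 1. Taking $n=1$ and $\tau=1$ in (8) gives $\bar E(x_t)\ge\bar v-\epsilon$. ∎

## 6. A family of supermartingales

We now construct a one-parameter family of sequences on which $\Gamma$ can be computed exactly.

Let $c_1,c_2,\ldots$ be any sequence in $(0,1)$ with supremum 1, let $S$ be the set of its terms, and put

$$\varphi(u)=\inf\{s\in S:s>u\}\qquad(0\le u<1).\tag{9}$$

Set $s_n=c_j$ when $n$ is an odd multiple of $2^{j-1}$. For $s\in S$, let $\nu_n(s)$ be the number of $k\le n$ with $s_k=s$. Then $\liminf\nu_n(s)/n>0$.

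For $n\ge0$ define

$$d_n(u)=2^{\#\{1\le k\le n\,:\,s_k>u\}},\qquad h_n=2^{n(n+1)},\qquad L_n(u)=h_n\Big(1+2^n\int_u^1d_n(z)\,dz\Big).\tag{10}$$

The function $L_n$ is continuous, strictly decreasing, and greater than $h_n$, and $L_0(u)=2-u$. For $n\ge1$ put

$$p_n=4^{-n-1},\qquad\epsilon_n=(n+2)^{-2},\qquad q_n=1-2p_n-2\epsilon_n.\tag{11}$$

Note that $p_nh_n=h_{n-1}/4$, $\sum\epsilon_n<\frac12$, and $\frac12<q_n<1$.

**Lemma 4.** *Let $0\le u<1$ and $n\ge1$.*

(a) $L_{n-1}(u)=\frac12h_{n-1}+p_nL_n(u)+p_nL_n(\max(u,s_n))$.

(b) $\frac14L_{n-1}(u)\le p_nL_n(u)\le h_n$.

(c) *If $s\in S$ and $s>u$, then $L_n(s)\le\epsilon_{n+1}L_n(u)$ for all large $n$.*

(d) *If $\pi_n=(2^nh_nd_n(u))^{-1}$, then $\pi_nL_n(u)\le2$ and $\pi_nL_n(\varphi(u))\to0$.*

**Proof.** We have $d_n=2d_{n-1}$ on $[0,s_n)$ and $d_n=d_{n-1}$ on $[s_n,1)$. Hence

$$\int_u^1d_n+\int_{\max(u,s_n)}^1d_n=2\int_u^1d_{n-1},\tag{12}$$

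which gives (a). Part (b) follows from $d_{n-1}\le d_n\le2^n$.

Next, for $s\in S$,

$$z<s\le z'\ \Rightarrow\ d_n(z)\ge2^{\nu_n(s)}d_n(z').\tag{13}$$

In (c), therefore, $L_n(u)\ge2^nh_n(s-u)2^{\nu_n(s)}d_n(s)$, while $L_n(s)\le2^{n+1}h_nd_n(s)$. So $L_n(s)/L_n(u)$ tends to zero exponentially, which proves (c).

Finally, for $w\ge u$,

$$\pi_nL_n(w)\le2^{-n}+\int_w^1\frac{d_n(z)}{d_n(u)}\,dz.\tag{14}$$

The integrand is at most 1. If $z>\varphi(u)$, then $(u,z]$ meets $S$, and the integrand tends to zero by (13). This proves (d). ∎

Let $\zeta_1,\zeta_2,\ldots$ be independent. Their distributions, and the variables $y^u_{2n}$ for $0\le u<1$, are given by the following table.

| $\zeta_n$ | probability | $y^u_{2n}$ |
|---|---|---|
| 1 | $q_n$ | $-h_{n-1}/(2q_n)$ |
| 2 | $p_n$ | $-L_n(\max(u,s_n))$ |
| 3 | $(1-\epsilon_n)p_n$ | $-L_n(u)$ |
| 4 | $\epsilon_np_n$ | $-L_n(u)$ |
| 5 | $\epsilon_n$ | $-h_n$ |
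| 6 | $\epsilon_n$ | $h_n$ |

Put $B_n=[\zeta_n\ge4]$ and

$$\mathcal F_{2n-1}=\mathcal B(\zeta_1,\ldots,\zeta_{n-1},I_{B_n}),\qquad\mathcal F_{2n}=\mathcal B(\zeta_1,\ldots,\zeta_n),\qquad y^u_{2n-1}=E(y^u_{2n}\mid\mathcal F_{2n-1}).\tag{15}$$

Neither the probability space nor the $\mathcal F_n$ depend on the $c_j$.

The idea is this. The event $B_n$ warns of a fair bet $\pm h_n$, and by selling at the warning the player keeps this bet out of the negative part of his reward. But the rare outcome 4 ties the sale price to $L_n(u)$, and this limits what one resale can gain.

Each $y_k^u$ is continuous and nondecreasing in $u$. By lemma 4(a), $E(y^u_{2n})=-L_{n-1}(u)$. Hence

$$E(y_1^u)=u-2,\qquad E(y^u_{2n+1}\mid\mathcal F_{2n})=-L_n(u)\le y^u_{2n},\tag{16}$$

and $y^u$ is a supermartingale. On $B_n$ we have $y^u_{2n-1}=-b_n(u)$, where

$$b_n(u)=\frac{p_nL_n(u)}{2+p_n},\qquad\frac{L_{n-1}(u)}{12}\le b_n(u)\le h_n\tag{17}$$

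by lemma 4(b). Off $B_n$ the variable $y^u_{2n}$ is negative, so there $y^u_{2n-1}\le-(1-\epsilon_n)p_nL_n(u)<-b_n(u)$. In particular,

$$\zeta_n\ne6\ \Rightarrow\ \max(y^u_{2n-1},y^u_{2n})\le-h_{n-1}/12.\tag{18}$$

The pair $(y^u_{2n-1},y^u_{2n})$ is a function of $\zeta_n$, so these pairs are independent. We have just seen that $y^0_{2n-1}$ determines $I_{B_n}$. The entries of the table for $u=0$ are distinct except in rows 3 and 4. Hence $\mathcal F_n=\mathcal B(y^0_1,\ldots,y^0_n)$.

**Lemma 5.** $\Gamma y^u\le y^{\varphi(u)}$.

**Proof.** Fix $s\in S$ with $s>u$, and let $t\in C_m(y^u)\subset C_m(y^s)$. Put

$$P_n=P[t>2n],\qquad R_n=\int_{[t>2n]}(y_t^u)^-,\tag{19}$$

so that $R_n\to0$. The event $[\zeta_k\ne6\text{ for all }k>n]$ has probability at least $\frac12$ and is independent of $[t>2n]$. By (18), $h_nP_n\le24R_n\to0$.

Consequently $h_nP_n\le h_{n-1}P_{n-1}$, that is $P_n\le4^{-n}P_{n-1}$, for infinitely many $n$. For all sufficiently large such $n$,

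$$P[2n-2<t\le2n,\ \zeta_n=5]\ge\epsilon_nP_{n-1}-P_n\ge\tfrac12\epsilon_nP_{n-1}.\tag{20}$$

On this event $y_t^u$ equals $-b_n(u)$ or $-h_n$. By (17), lemma 4(c), and (16), we obtain for infinitely many $n$

$$24R_{n-1}\ge\epsilon_nL_{n-1}(u)P_{n-1}\ge L_{n-1}(s)P_{n-1}\ge\int_{[t>2n-2]}(y^s_{2n-2})^-.\tag{21}$$

Lemma 2 now gives $E(y^u_t\mid\mathcal F_m)\le E(y^s_t\mid\mathcal F_m)\le y^s_m$. Take the infimum over $s$. ∎

**Lemma 6.** $\Gamma y^u\ge y^{\varphi(u)}$.

**Proof.** Write $w=\varphi(u)$. Let $G_n=[\zeta_n\in\{2,3,4\}]$ if $s_n\le u$, and $G_n=[\zeta_n\in\{3,4\}]$ if $s_n>u$. In the second case $s_n\ge w$. Hence in both cases

$$y^w_{2n}=-L_n(w)\ \text{ on }G_n,\qquad y^w_{2n}=y^u_{2n}\ \text{ off }G_n.\tag{22}$$

With $\pi_n$ as in lemma 4(d) and $\pi_0=1$, we have $P(G_n)=\pi_n/\pi_{n-1}\ge p_n$.

Fix $m$ and $N\ge m$. Let $t$ be the first $k\ge m$ such that either $k=2n$ and $G_n$ fails, or $k=2n-1$ with $n>N$ and $B_n$ occurs. Then

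$$P[t>2n]\le\pi_n/\pi_m\qquad(n\ge m),\tag{23}$$

so $t$ is a s.v. By (15), (16), and (22), $E(y^w_{k+1}\mid\mathcal F_k)=y^w_k$ on $[t>k]$ for $k\ge m$. Thus for $A\in\mathcal F_m$ and $n\ge m$,

$$\int_Ay^w_m=\int_{A[t\le2n]}y^w_t-L_n(w)P(A[t>2n]).\tag{24}$$

The last term tends to zero by (23) and lemma 4(d). Also $y^w_t\le h_N$, since $t\ne2n$ on $B_n$ when $n>N$. It follows that $y^w_t$ is integrable and $E(y^w_t\mid\mathcal F_m)=y^w_m$.

By (22), $y_t^w$ and $y_t^u$ differ only when $t=2n-1$ with $n>N$, and then by at most $b_n(u)$. Since $P(B_n)b_n(u)=\epsilon_np_nL_n(u)$ and $\pi_{n-1}p_n\le\pi_n$, lemma 4(d) gives

$$E|y^w_t-y^u_t|\le\sum_{n>N}\frac{\pi_{n-1}}{\pi_m}\,\epsilon_np_nL_n(u)\le\frac2{\pi_m}\sum_{n>N}\epsilon_n.\tag{25}$$

So $t\in C_m(y^u)$, and $E(y^u_t\mid\mathcal F_m)\to y^w_m$ in mean as $N\to\infty$. ∎

## 7. The rank theorem

**Theorem 3.** *For $0\le u<1$,*

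$$\Gamma y^u=y^{\varphi(u)}.\tag{26}$$

*Suppose that $\varphi$ has a fixed point, and define $u_0=0$, $u_{\alpha+1}=\varphi(u_\alpha)$, and $u_\lambda=\sup_{\alpha<\lambda}u_\alpha$ at limit ordinals. Then for $x=y^0$ we have $\gamma^{(\alpha)}=y^{u_\alpha}$ and $v^{(\alpha)}=u_\alpha-2$, and $\bar v+2$ is the least fixed point of $\varphi$.*

**Proof.** Lemmas 5 and 6 give (26). Since $\varphi$ is nondecreasing, no $u_\alpha$ exceeds a fixed point. The formulas follow by induction from (26), (16), and the continuity of $y^u$ in $u$. If $\rho$ is the rank, then $u_{\rho+1}=u_\rho$, so $u_\rho$ is the least fixed point. ∎

**Theorem 4.** *Let $\rho$ be any countable ordinal. Let $\{a_\alpha,\ 0\le\alpha\le\rho\}$ be strictly increasing real numbers with $a_\lambda=\sup_{\alpha<\lambda}a_\alpha$ at limit ordinals. There is a stochastic sequence $x$, with $\mathcal F_n=\mathcal B(x_1,\ldots,x_n)$, such that*

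(a) *each $x_n$ takes at most five values, all finite;*

(b) *the pairs $(x_{2n-1},x_{2n})$ are independent, so that $x$ is Markovian and 1-dependent;*

(c) *$x$ has rank $\rho$, and $v^{(\alpha)}=a_\alpha$ for every $\alpha\le\rho$.*

**Proof.** The operator $\Gamma$ commutes with increasing affine maps of the real line, so we may suppose that $a_0=-2$ and $a_\rho<-1$. Let $S$ consist of the numbers $a_\alpha+2$ for $1\le\alpha\le\rho$, together with the rationals in $(a_\rho+2,1)$. Then $\varphi(a_\alpha+2)=a_{\alpha+1}+2$ for $\alpha<\rho$, and $a_\rho+2$ is a fixed point. Take $x=y^0$ and apply theorem 3. ∎

**Corollary.** *Every countable ordinal is the rank of a sequence satisfying* (a) *and* (b) *with $\bar v<\infty$.*

**Proof.** Take $a_\alpha=\sum_{\beta<\alpha}2^{-j(\beta)}$, where $j$ is a one-to-one map of $\rho$ into the positive integers. ∎

## 8. The failure of limit formulas

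Each σ-field in (15) has finitely many atoms, all of positive probability. The real valued stochastic sequences on that space therefore form a countable product $X$ of real lines. The quantities $\gamma_n^N(a,b)$ are continuous on $X$, so by (III) both $\Gamma x$ and $v$ are Borel functions of $x$.

**Theorem 5.** *The set $\{x\in X:\bar v(x)\ge-\frac32\}$ is complete coanalytic. The function $\bar v$ is not Borel even on a certain compact subset of $X$, all of whose members generate the $\mathcal F_n$ and satisfy* (a) *and* (b) *of theorem 4. In particular, $\bar v$ cannot be obtained from continuous functions by countably many sequential passages to the limit.*

**Proof.** By theorem 1 and lemma 1, $\bar v(x)<-\frac32$ if and only if some $y\in X$ satisfies $y\ge x$, $\Gamma y=y$, and $E(y_1)<-\frac32$. These are Borel conditions on $(x,y)$, so the set in question is coanalytic.

The linear orderings $\prec$ of the positive integers form a compact space. By the theorem of Lusin and Sierpiński [7, (27.12)], the well-orderings form a complete coanalytic subset of it, which is therefore not Borel.

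Given $\prec$, define $e_j$ recursively as the midpoint of the interval from

$$\max(\{0\}\cup\{e_i:i<j,\ i\prec j\})\quad\text{to}\quad\min(\{\tfrac12\}\cup\{e_i:i<j,\ j\prec i\}).\tag{27}$$

Then $0<e_j<\frac12$, and $e_i<e_j$ if and only if $i\prec j$. Let $c_{2j}=e_j$, and let the $c_{2j-1}$ be a fixed enumeration of the rationals in $(\frac12,1)$. Each $y_n^0$ depends on only finitely many of the relations $i\prec j$, so $y^0\in X$ is a continuous function of $\prec$.

The point $\frac12$ is fixed by $\varphi$. There is a smaller fixed point if and only if the set of the $e_j$ contains an infinite strictly decreasing sequence. By theorem 3, $\bar v(y^0)\ge-\frac32$ if and only if $\prec$ is a well-ordering. This proves completeness, and the range of the map $\prec\ \mapsto y^0$ is the required compact set. ∎

## 9. The independent case

The pairs in theorem 4 cannot be replaced by single terms.

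**Theorem 6.** *Let the $x_n$ be real valued and independent, with $E(x_n^-)<\infty$ and $\mathcal F_n=\mathcal B(x_1,\ldots,x_n)$. Then $\Gamma\gamma=\gamma$. Thus $\gamma$ is the minimal semiregular element of $D$, whether or not $A^*$ holds.*

**Proof.** Let $t\in C_m(\gamma)$, and put $P_n=P[t>n]$ and $r_n=-v_{n+1}<\infty$. By (IV), $\gamma_n^-\le r_n^+$, so by lemma 2 it suffices to prove that $\liminf r_n^+P_n=0$. Suppose on the contrary that

$$r_n^+P_n\ge\delta>0\qquad(n\ge n_0).\tag{28}$$

Then $r_n$ and $P_n$ are positive for $n\ge n_0$. Let $\beta_n=P[t=n,\ x_n<\gamma_n]$. On this event $\gamma_t=-r_n$, so

$$\sum_{n\ge n_0}\frac{\beta_n}{P_n}\le\frac1\delta\sum_{n\ge n_0}r_n\beta_n\le\frac1\delta E(\gamma_t^-)<\infty.\tag{29}$$

We can therefore choose $N\ge n_0$ with

$$\prod_{n>N}\Big(1+\frac{\beta_n}{P_n}\Big)\le2,\qquad\int_{[t>N]}\gamma_t^-<\frac\delta2.\tag{30}$$

We now imitate $t$ after time $N$, omitting the stops at which $x_n<\gamma_n$. Since $[t\ge n]$ is independent of $x_n$, there are Borel functions $0\le\psi_n\le1$ such that

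$$P(t=n,\ x_n=\gamma_n\mid x_n)=P_{n-1}\psi_n(x_n)\qquad(n>N).\tag{31}$$

On a product space, adjoin independent variables $U_n$, uniform on $(0,1)$. Let $\tau$ be the first $n>N$ with $U_n\le\psi_n(x_n)$. For $n\ge N$,

$$P[\tau>n]=\prod_{k=N+1}^n\frac{P_k+\beta_k}{P_{k-1}}\le\frac{2P_n}{P_N},\tag{32}$$

so $\tau$ is almost surely finite. By (28) and (30)–(32),

$$E(x_\tau^-)=\sum_{n>N}P[\tau\ge n]\,E\big(x_n^-\psi_n(x_n)\big)\le\frac2{P_N}\int_{[t>N]}\gamma_t^-<\frac\delta{P_N}\le r_N.\tag{33}$$

By Fubini's theorem the values of the $U_n$ can be fixed so that $\tau$ becomes a s.v. $\tau'>N$ on the original space with $E(x_{\tau'}^-)<r_N$. Then $\tau'\in C_{N+1}(x)$ and $E(x_{\tau'})>-r_N=v_{N+1}$, contrary to (1). ∎

**Corollary.** *Under the hypotheses of theorem 6, $\bar E(x_t)\le v$ whenever $\bar E(x_t)$ exists.*

**Proof.** Apply theorem 2(b). ∎

**Remarks.** 1. The description of the value as a minimal supermartingale goes back to Snell [10]. The general theory is in [1], [9], and [2]. The customary hypotheses, that the rewards be nonnegative, or of class (D), or have an integrable supremum, all imply $A^*$. Theorem 6 removes $A^*$ from (II) in the independent case, and theorems 1, 4, and 5 describe what happens without it in general. No priority is claimed for the bare fact that $\gamma$ may fail to be semiregular, but I know of no earlier study of the iterates (2).

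2. Lemma 2 is standard, and the device in lemma 1 is that of section 2 of [1]. Theorem 1 uses the usual transfinite construction of a least fixed point. The passage to a memoryless randomized rule in theorem 6 is an idea of Derman and Strauch [3].

3. Harrison and Kreps [6] obtained prices by iterating a right of resale. There the gain arises because traders disagree about probabilities. Here there is only one probability measure.

4. Condition $A^*$ can fail in a classical independent problem, house hunting without second moments. Ferguson and Klass [5] showed this, and proved that the usual rule is optimal among all rules under a generalized expectation. The corollary of theorem 6 is a statement in the same spirit, for a different extension of the expectation and for arbitrary independent rewards.

5. The class $M$ is modeled on Denjoy's totalization [8, chapter VIII]. For ranks and coanalytic completeness in that theory, see Dougherty and Kechris [4] and Westrick [11]. That analogy suggested theorems 4 and 5. The examples in [11] nest smaller copies of a function along a tree, whereas the sequences of section 6 forget their past every two steps.

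## REFERENCES

[1] Y. S. Chow and H. Robbins, "On values associated with a stochastic sequence," *Proc. Fifth Berkeley Symp. Math. Statist. Prob.*, Vol. 1 (1967), pp. 427–440.

[2] Y. S. Chow, H. Robbins, and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*, Boston, Houghton Mifflin, 1971.

[3] C. Derman and R. E. Strauch, "A note on memoryless rules for controlling sequential control processes," *Ann. Math. Statist.*, Vol. 37 (1966), pp. 276–278.

[4] R. Dougherty and A. S. Kechris, "The complexity of antidifferentiation," *Adv. Math.*, Vol. 88 (1991), pp. 145–169.

[5] T. S. Ferguson and M. J. Klass, "House-hunting without second moments," *Sequential Anal.*, Vol. 29 (2010), pp. 236–244.

[6] J. M. Harrison and D. M. Kreps, "Speculative investor behavior in a stock market with heterogeneous expectations," *Quart. J. Econ.*, Vol. 92 (1978), pp. 323–336.

[7] A. S. Kechris, *Classical Descriptive Set Theory*, New York, Springer, 1995.

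[8] S. Saks, *Theory of the Integral*, 2nd ed., New York, Dover, 1964.

[9] D. O. Siegmund, "Some problems in the theory of optimal stopping rules," *Ann. Math. Statist.*, Vol. 38 (1967), pp. 1627–1640.

[10] J. L. Snell, "Applications of martingale system theorems," *Trans. Amer. Math. Soc.*, Vol. 73 (1952), pp. 293–312.

[11] L. B. Westrick, "An effective analysis of the Denjoy rank," arXiv:1711.00154.
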